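# Non-Interlaced Simulations Need Superpolynomial Size.

Claude

*Autonomous unpublished manuscript*

**Abstract. Burckel solved SAT in polynomial time on non-interlaced formulas and asked for a polynomial transformation of other formulas into this form. We prove that no such transformation exists if it must preserve satisfiability under every partial assignment, even with new variables and unlimited running time. For formulas of size N in which each conflict is interlaced with at most one other, the worst-case size of the best output is N^Θ(log N / log log N). We determine the exponent up to a constant factor for q interlacings per conflict, 1 ≤ q ≤ N^(1/50). No complexity hypothesis is used.**

## 1. Introduction.

As in [1], a *formula* is a list F = [C₁,…,C_k] of *clauses*, which are non-empty lists of non-zero integers called *literals*. Its *size* ‖F‖ is the total length of the clauses. It is satisfiable when one can choose a literal in each clause with no two choices opposite. The graph Δ(F) on 1,…,k has an edge [i,j] when C_i and C_j contain opposite literals. Two pairs [i,j] and [i′,j′] *cross* when i < i′ < j < j′, and F is *non-interlaced* when no two edges cross.

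Burckel [1] proved that SAT is in **P** for non-interlaced formulas. He proposed two continuations: extend the algorithm to interlaced formulas, or transform them into non-interlaced ones. We show that a logarithmic number of crossings per edge still allows a polynomial algorithm. Our main result is that transformations which respect partial assignments already fail with one crossing per edge, and we determine by how much.

The graph Δ(F) is the conflict graph, whose treewidth was studied in [2]. With at most q crossings per edge it is an outer q-planar graph [3], [4]. Lower bounds for encodings with auxiliary variables are known for width measures [5], and for unit propagation by way of monotone circuits [6]. We know of no earlier bound for non-interlaced formulas.

Our lower bound uses the rectangles of Karchmer and Wigderson [7] and the rank method of Razborov [8]. We apply them to pebbling rules composed with equality, as in [9], which builds on work of Pitassi and Robere. On trees, the theorem of [9] needs equality of long words, whereas our construction with one crossing per edge carries a single bit. The case of one bit is raised in [9], and we settle it for complete trees of arity at least 5. As a by-product we obtain a nearly optimal bound for the universal composition relation of [10] at every depth. The bounds of [11], [12] need a depth below about the square root of the arity.

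## 2. q-Interlaced Formulas.

**Definition.** *A graph with ordered vertices is q-interlaced if each edge crosses at most q edges. A formula F is q-interlaced if Δ(F) is.*

For example, [(1),(2),(3),(−1),(−2),(−3)] is 2-interlaced but not 1-interlaced. The property is kept by induced subgraphs and by cyclic rotations of the order.

Let Lit(F) consist of the literals of F and their opposites. For a set A of literals, F∧A is F followed by the clauses (x) for x ∈ A.

**Definition.** *A formula G simulates F if there is a map φ from Lit(F) to literals such that, for every A ⊆ Lit(F), the formula F∧A is satisfiable if and only if G∧φ(A) is.*

For example, [(1,2,5),(−5,3,4)] simulates [(1,2,3,4)]. More generally, G simulates F whenever the solutions of F are exactly the restrictions of the solutions of G. The usual reductions that split clauses, copy variables or insert crossover gadgets are of this kind. Some condition is needed, since otherwise one could always take G = [(1)] or G = [(1),(−1)].

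Let Sim(N,q) be the least s such that every q-interlaced formula of size at most N is simulated by a non-interlaced formula of size at most s. Logarithms are in base 2. Throughout, we put

$$\ell=\log N,\qquad \lambda=\ell/q,\qquad \psi=\frac{\ell}{\log(1+\lambda)}.$$

**Theorem 1.** *There are constants α, β > 0 such that, for all large N and all integers 1 ≤ q ≤ N^(1/50),*

$$N^{\alpha\psi}\le \mathrm{Sim}(N,q)\le N^{\beta\psi}.$$

For q = 1 we have ψ = Θ(log N / log log N). For q ≥ ℓ we have q/2 ≤ ψ ≤ q. When q = O(log N), the formulas in question are nevertheless easy to solve.

**Theorem 2.** *SAT for q-interlaced formulas of size N is decidable in time 2^O(q) N^O(1).*

Theorem 2 is proved in Section 3. For Theorem 1, we show that non-interlaced simulations and monotone expressions are polynomially equivalent. We then bound monotone expressions from above by branching and from below by the rank of a matrix.

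## 3. Light Chords.

A *chord* is any pair [i,j] with i < j. In a q-interlaced graph, a chord is *light* if at most 2q edges cross it. Part (i) below is the simpler of the two triangulation arguments of [3].

**Lemma 1.** *Let H be q-interlaced on 1,…,n, with n ≥ 2.*

*(i) Every light chord [i,j] with j ≥ i+2 splits into two light chords [i,m] and [m,j].*

*(ii) Some light chord has at most 2n/3 vertices strictly inside it and at most 2n/3 strictly outside.*

**Proof.** (i) Suppose first that no edge crosses [i,j]. Let m be the last neighbour of i strictly inside, or i+1 if there is none. At most q edges cross [i,m], and every edge crossing [m,j] also crosses [i,m].

Otherwise, sort the edges crossing [i,j] by their inner end. Let e be a middle one and m its inner end. An edge crossing [i,m] either crosses e or precedes e in the sorted list, and there are at most q of each kind. The chord [m,j] is symmetric.

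(ii) Start from [1,n]. While more than 2n/3 vertices are inside, split the chord and keep the longer half. After a split, more than n/3 − 1 vertices remain inside, so fewer than 2n/3 are outside. ∎

**Proof of Theorem 2.** We use dynamic programming on chords, as in [4], with a graph polynomial in the style of [13]. Rename the variables so that all literals lie in [−N,N], and assume k ≥ 2. The formula is satisfiable if and only if

$$\sum_{c_1\in C_1,\dots,c_k\in C_k}\ \prod_{[u,v]\in\Delta(F)}(c_u+c_v)^2>0 .$$

Split [1,k] recursively by Lemma 1. Let [i,j] be one of the resulting chords. For each edge e crossing it, let u(e) be its inner end and take an exponent d_e ∈ {0,1,2}. We tabulate

$$W_{ij}(c_i,c_j,d)=\sum_{c_{i+1},\dots,c_{j-1}}\ \prod_{\substack{[u,v]\in\Delta(F)\\ i\le u<v\le j}}(c_u+c_v)^2\ \prod_e c_{u(e)}^{\,d_e}.$$

- **Correctness.** The case j = i+1 is immediate. Let [i,j] split at m. An edge [u,v] with i ≤ u < m < v ≤ j is [i,j] itself or crosses one of the two halves. Fix c_m and expand the squares of these at most 4q+1 edges. Every edge crossing a half has now received an exponent at its inner end. Hence each term sums to an entry of W_im, times an entry of W_mj, times a monomial in c_i, c_m, c_j. The required number is the sum of the entries of W_1k.
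- **Complexity.** There are O(N) tables, each with at most 3^(2q) N² entries. An entry is a sum of at most 3^(4q+1) N terms, and all numbers have polynomially many bits. ∎

## 4. Monotone Expressions.

An *expression* is a tree of binary ∧ and ∨ gates whose leaves are constants or variables X_x indexed by literals. Its *length* is the number of variable leaves. We evaluate it on a set A by putting X_x = 1 exactly when x ∈ A. A set is *consistent* if it contains no opposite literals.

**Definition.** *L(F) is the least length of an expression which, on every finite consistent set A, equals 1 if and only if F∧A is unsatisfiable.*

For a graph H, let κ(H) be the least κ ≥ 1 such that L(F) ≤ κ‖F‖ whenever Δ(F) is isomorphic to an induced subgraph of H. In this definition we allow empty clauses. Deleting vertices cannot increase κ.

**Lemma 2.**

*(a) κ(H) = 1 if H has at most one vertex.*

*(b) κ(H) is the maximum of κ over the components of H.*

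*(c) κ(H) ≤ κ(H−u) + κ(H−v) for every edge [u,v].*

*(d) κ(H) ≤ |H|·κ(H−s) for every vertex s.*

**Proof.** (a) For a single clause C, take the conjunction of the X₋ₓ for x ∈ C.

(b) Let F consist of parts F₁, F₂ with no edge between them. Valid choices for F₁∧A and F₂∧A combine into one for F∧A. So L(F) ≤ L(F₁) + L(F₂).

(c) We may assume that F has clauses at both u and v, with x ∈ C_u and −x ∈ C_v. Obtain F₁ by deleting the clauses containing x and erasing −x elsewhere, and obtain F₂ symmetrically. A conflict between two surviving clauses does not use x, so it survives. Thus Δ(F₁) is induced in H−u and Δ(F₂) is induced in H−v. If Ψ₁, Ψ₂ are expressions for F₁, F₂, then (X₋ₓ ∨ Ψ₁) ∧ (Xₓ ∨ Ψ₂) is one for F. The two new leaves are paid for by ‖F₁‖, ‖F₂‖ ≤ ‖F‖ − 2.

(d) Apply (c) to the edges at s in turn, then (b) once s is isolated. ∎

**Lemma 3.** *If H has n ≥ 1 vertices and no crossing, then κ(H) ≤ n⁹.*

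**Proof.** Let γ(H) be the least γ ≥ 1 with κ(K) ≤ γ|K|² for all non-empty induced subgraphs K. We first prove γ(H) ≤ 4γ(H−s) for every vertex s.

Put γ = γ(H−s) and rotate the order so that s comes first. For an induced subgraph H′ containing s, let σ(H′) = 1 + Σ|K|², summed over the components K of H′−s. Since σ(H′) ≤ |H′|², it is enough to prove κ(H′) ≤ 4γσ(H′), which we do by induction on |H′|. By (a) and (b), we may assume that H′ is connected and is not s alone.

Let K be a largest component of H′−s, let m = |K|, and let p be a median vertex of K. Among the neighbours of s in K, let u be the last one with u ≤ p and v the first one with v > p. At least one exists, and a missing one is ignored below. By (b) and (c),

$$\kappa(H')\le 2\gamma m^2+\kappa(H'-u-v).$$

The vertices u, v cut K into a part before u, a part after v and a middle part K₀. An edge between two parts would cross [s,u] or [s,v], and K₀ contains no neighbour of s. So K₀ is detached from the rest H″ of H′−u−v, and κ(K₀) ≤ γm². The two outer parts have at most m/2 vertices each, so σ(H″) ≤ σ(H′) − m²/2. By induction, and since σ(H′) ≥ m²,

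$$\kappa(H'-u-v)\le\max\bigl(\gamma m^2,\ 4\gamma\sigma(H')-2\gamma m^2\bigr)=4\gamma\sigma(H')-2\gamma m^2 .$$

This proves the claim. For n ≥ 2, now delete the two ends of the chord of Lemma 1(ii), with q = 0. All remaining components have at most 2n/3 vertices. By induction on n, γ(H) ≤ 16(2n/3)⁷ ≤ n⁷. ∎

**Lemma 4.** *If q ≥ 1, N ≥ 4 and H is q-interlaced with at most N vertices, then κ(H) ≤ N^O(ψ).*

**Proof.** For real n > 0, let B(n) be the maximum of κ over q-interlaced graphs with at most n vertices. Fix an integer r ≥ 2. For any set Y of edges, repeated use of (c) gives a vertex set Z meeting every edge of Y such that κ(H) ≤ 2^|Y| κ(H−Z). We call this *cutting* Y.

We claim that for every q-interlaced H with n vertices and every vertex s,

$$\kappa(H)\le 2^{4qr}\max\bigl(\kappa(H-s),\ nB(n/r)\bigr).\tag{1}$$

Rotate so that s comes first. Mark at most r other vertices so that every unmarked run has at most n/r vertices. For each marked vertex, take the last neighbour of s at or before it and the first at or after it, when they exist. Call these neighbours *posts*. Cut the edges from s to the posts, together with all edges crossing them. These are at most 2r(q+1) ≤ 4qr edges.

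If s ∈ Z, then (1) follows. Otherwise Z contains all the posts. The posts divide the remaining vertices of H−s into intervals, and no edge of H−Z joins two intervals. An interval containing a marked vertex contains no neighbour of s, by the choice of the posts. Every other interval has at most n/r vertices. By (d) and (b), the component of s in H−Z has κ at most nB(n/r). The other components are induced in H−s. This proves (1).

Now take the chord of Lemma 1(ii), cut the at most 2q edges crossing it, and apply (1) to each of its surviving ends. For 2 ≤ n ≤ N we get

$$B(n)\le 2^{9qr}\max\bigl(B(2n/3),\ N\,B(n/r)\bigr).$$

Let e = 16qr + ℓ/log r. Then (3/2)^e ≥ 2^(9qr) and r^e ≥ 2^(9qr) N. Since B(n) = 1 for n < 2, induction gives B(n) ≤ (rn)^e for 1/r ≤ n ≤ N.

If λ < 1, take r = 2, so that e ≤ 33q = O(ψ). If λ ≥ 1, take r = 1 + ⌊√λ⌋. Then qr ≤ 2ℓ/√λ = O(ψ) and r³ ≥ 1+λ, so again e = O(ψ). In both cases r ≤ N. ∎

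**Lemma 5.** *Let 1 ≤ ‖F‖ ≤ N.*

*(i) Some non-interlaced formula of size at most 6(L(F)+2N) simulates F.*

*(ii) If a non-interlaced formula G simulates F, then L(F) ≤ 4N‖G‖¹⁰.*

**Proof.** (i) Take a shortest expression for F, and set to 0 its variables X_x with x ∉ Lit(F). Add a disjunct Xₓ ∧ X₋ₓ for each variable of F. The result Ψ is correct on all A ⊆ Lit(F). Simplify its constants. If Ψ becomes 1, take G = [(1),(−1)].

Otherwise we use the usual one-sided Tseitin encoding. Take a new variable φ(x) for each x ∈ Lit(F), and a new variable g for each node of Ψ. The clauses of G are:

- (g) for the root;
- (−g,g₁,g₂) for a gate g = g₁∧g₂;
- (−g,g₁) and (−g,g₂) for a gate g = g₁∨g₂;
- (−g,−φ(x)) for a leaf g carrying Xₓ.

In a solution of G∧φ(A), a variable g can be true only if its node has value 0 on A. Conversely, if Ψ(A) = 0, we get a solution by making true exactly φ(A) and the nodes of value 0. So G simulates F.

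Each g occurs positively once, each clause other than the first contains exactly one literal −g, and the φ(x) occur only negatively. Thus Δ(G) is a tree. Listed in preorder, a tree has no crossing.

(ii) By Lemma 3, L(G) ≤ ‖G‖¹⁰. In a shortest expression for G, replace each X_y by the disjunction Y_y of the Xₓ with φ(x) = y. This multiplies the length by at most 2N. Then add a disjunct Y_y ∧ Y₋y for each pair of opposite literals in the image of φ. These disjuncts detect an inconsistent φ(A), and they have at most 2N leaves in total. ∎

## 5. Labellings and Rank.

Let Q be a directed acyclic graph on a set V, with a *target* τ that is not a source. Fix b ≥ 1 and let D = 2^b. A *labelling* x gives each vertex v a word x_v of b bits. A *view at v* gives words only to v and its predecessors, and views at different vertices count as different. Each labelling *shows* one view at each vertex.

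**Definition.** *A formula F tests Q if it has a variable a_ω for each view ω with the following property. For every set A of views, F∧{−a_ω : ω ∈ A} is satisfiable if and only if some labelling shows no view of A.*

On a tree, this is a relational form of the tree evaluation problem [14].

A set U ⊆ V *blocks* if it meets every path from a source to τ, ends included. It is *critical* for a source v if U∪{v} blocks and U does not. Let S be a random set containing each vertex independently with probability 1/D, and put

$$\rho=\frac{\Pr[S\text{ does not block}]}{\max_{v\text{ a source}}\Pr[S\text{ contains a set critical for }v]}.$$

A pair (x,y) of labellings is *faulty* if x_τ = y_τ, or if x and y differ at some non-source vertex and agree at all its predecessors. A *rectangle* is a product of two sets of labellings.

**Lemma 6.** *Let the pairs of labellings be partitioned into rectangles. Suppose that each rectangle either contains only faulty pairs, or has a source v with x_v ≠ y_v throughout. Then there are at least ρ rectangles.*

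**Proof.** Let I and J be the identity and all-ones matrices of order D. For U ⊆ V, let P_U be the Kronecker product with a factor J at each vertex of U and a factor I−J at every other vertex. Its entry P_U(x,y) is (−1)^|V∖U| if U contains all vertices where x and y agree, and is 0 otherwise. Define

$$M=\sum_{U\text{ does not block}}P_U,\qquad M_v=\sum_{U\text{ critical for }v}P_U .$$

The matrix M vanishes on faulty pairs. Indeed, if x_τ = y_τ, every U with P_U(x,y) ≠ 0 contains τ and so blocks. Suppose instead that x, y differ at a non-source v and agree at its predecessors. Then every such U contains these predecessors. Adding or removing v changes the sign of the entry and does not change whether U blocks, so the terms cancel.

If v is a source and x_v ≠ y_v, pair U with U∪{v} in the same way. Only the critical sets remain, so M(x,y) = M_v(x,y). Hence on each rectangle, M is zero or a submatrix of some M_v. By subadditivity of rank, the number of rectangles is at least rank M / max_v rank M_v.

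To estimate these ranks, take a basis of ℝ^D formed by the all-ones vector and D−1 vectors of sum zero, and form the product basis. The *type* of a product vector is the set of vertices where its factor is all-ones. The type of a uniformly random basis vector is distributed as S. A vector of type T is an eigenvector of P_U, with eigenvalue

$$D^{|U|}(1-D)^{|T\setminus U|}\ \text{ if }U\subseteq T,\qquad 0\ \text{ otherwise}.$$

If T does not block, none of its subsets does, and the eigenvalue of M is (D+1−D)^|T| = 1. If T contains no set critical for v, the eigenvalue of M_v is 0. So the ratio of ranks is at least ρ. ∎

**Lemma 7.** *If F tests Q, then L(F) ≥ ρ.*

**Proof.** Identify a view ω with the literal −a_ω, and take an expression for F. Let A_x be the set of views not shown by x. The expression is 0 on A_x.

Let A′_y contain, for each v, the views at v that agree with y on the predecessors of v and differ from y at v. Let it also contain the views at τ that agree with y at τ. The labelling y shows a view of the second kind. Any other labelling shows one of the first kind, at a topologically first difference with y. So the expression is 1 on A′_y.

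Following [7], send each pair (x,y) down the expression, always to a node of value 0 on A_x and 1 on A′_y. At an ∨ gate the child is chosen according to y alone, and at an ∧ gate according to x alone. This partitions the pairs into rectangles, at most one for each variable leaf.

At the leaf of a view ω, the labelling x shows ω and ω ∈ A′_y. If ω is at a source v, then x_v ≠ y_v. Otherwise the pair is faulty. Lemma 6 applies. ∎

**Lemma 8.** *Let Q be the complete tree of arity r ≥ 5 and height h ≥ 1, directed towards its root τ. Then ρ ≥ D^((r−2)h)/4.*

**Proof.** Say that a set *covers* w if it meets every path from a leaf to w. Let θ = D^(−(r−2)/(r−1)), which lies between 1/D and 3/4. We have

$$1+(D-1)\theta^{r}\le 1+\frac{D-1}{D^{r-2}}\le 1+2^{-(r-2)}\le 1+\frac{\ln 2}{r-1}\le D^{1/(r-1)}=D\theta .$$

Thus 1/D + (1−1/D)θ^r ≤ θ. By induction from the leaves, S covers each vertex with probability at most θ. In particular, S fails to block with probability at least 1/4.

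Let U be critical for a leaf v. The path from v to τ avoids U. So U covers each of the (r−1)h vertices that are off this path and have their parent on it. Their subtrees are disjoint, so S covers them all with probability at most θ^((r−1)h) = D^(−(r−2)h). ∎

For b = 1, this tree carries the *universal composition relation* of [10]. Two players receive labellings x and y forming a non-faulty pair, and their conversation must name a leaf where x and y differ. Walking down the tree does this with h(r+⌈log r⌉) bits.

**Corollary.** *For all r ≥ 5 and h ≥ 1, every deterministic protocol for this relation uses at least (r−2)h − 4 bits in the worst case.*

**Proof.** A protocol with c bits partitions all pairs into at most 2^c rectangles, each with an answer v. Split each rectangle in four according to (x_v,y_v). A part with x_v = y_v contains only faulty pairs. So 4·2^c ≥ ρ by Lemma 6, and Lemma 8 concludes. ∎

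For large q we use a second graph, with long labels. This case is within the scope of the method of [9], but a direct proof is short.

Let p ≥ 2. In the complete binary tree of height h ≥ 1, replace each internal node by a path of p nodes, the lowest of which has the two children. Call the result T. The *thick tree* has vertices (t,i), where t ∈ T and the *column* i is an integer modulo p. The predecessors of (t,i) are (t′,i) and (t′,i+1) for each child t′ of t. The target is (root,0). There are n ≤ p²2^(h+1) vertices.

**Lemma 9.** *For the thick tree with D ≥ n², we have ρ ≥ D^((p−1)h/2)/2.*

**Proof.** Let U be critical for v. Some path π from v to τ avoids U. We show |U| ≥ (p−1)h by Cook's argument for pyramids [15].

The path π runs through h of the inserted paths. Let t₀,…,t_(p−1) be one of them, listed upwards, and let π use the vertices (t_s,i_s). Shift the columns so that i_(p−1) = 0. Then i_(s−1) ∈ {i_s, i_s+1} and 0 ≤ i_s ≤ p−1−s.

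For each s ≥ 1, leave (t_s,i_s) backwards by the kind of step that π does not take there, and repeat that kind of step down to t₀. All columns stay in 0,…,p−1. The walks that keep their column lie on one side of π, in distinct columns. The others lie on the other side, with distinct values of column plus level. So these p−1 walks are disjoint outside π. Continue each in its own column, through the child of t₀ not used by π, down to a source.

Doing this for all h inserted paths gives (p−1)h paths from sources other than v to π, pairwise disjoint outside π. Since U∪{v} blocks, U meets each of them outside π.

Finally, Pr[|S| ≥ s] ≤ (n/D)^s ≤ D^(−s/2) for every s, and Pr[S = ∅] ≥ 1 − n/D ≥ 1/2. ∎

## 6. The Hard Formulas.

It remains to test these two graphs with few crossings.

**Lemma 10.** *The tree of Lemma 8 is tested by a (3b−2)-interlaced formula of size at most 34b·D^(r+1)·r^h.*

**Proof.** The *main clause* C_v lists the variables a_ω of all views at v. For each child w of v and each ε ∈ {0,1}, we build a list of clauses Bus(v,w,ε) with its own new variables z_t.

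Enumerate the views at v, followed by the views at w, as ω₀, ω₁, …. For each index s and each j = 1,…,b, put t = sb+j and write the *link* E_t = (−z_t, z_(t+b)). The links are listed in increasing order of t. Then insert *taps* as follows.

- If ω_s is at v and bit j of its word for w is ε, put (−a_(ω_s), z_t) just before E_t.
- If ω_s is at w and bit j of its word for w is 1−ε, put (−a_(ω_s), −z_(t+b)) just after E_t.

The clauses coming from views at w form the *lower half* of the bus. Define Block(v) recursively as C_v followed, for each child w, by

Bus(v,w,0), Block(w), Bus(v,w,1) in reverse order.

The formula is Block(τ).

- **Correctness.** The links of a bus form b chains of implications, one for each j. Along a chain, all taps of the first kind precede those of the second. Fix the values of the a_ω. The two buses of v and w are then satisfiable if and only if no true view at v and true view at w give different words to w. So, in a solution, picking one true view in each main clause gives a labelling that shows these views. Conversely, making true exactly the views shown by a labelling extends to a solution. Hence the formula tests the tree.

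- **Size.** There are at most 2r^h vertices, each with at most D^(r+1) views. A bus has size at most 8bD^(r+1), and there are two buses for each non-root vertex.

- **Crossings.** No z_t occurs in two taps, so the edges are of three kinds. An edge from a tap to its link joins consecutive clauses and crosses nothing. The others are the *link edges* [E_t,E_(t+b)] and the *spokes*, which join a tap to a main clause.

  At most one tap lies between two consecutive links. So a link edge has b−1 links, at most b taps and no main clause strictly inside it. It therefore crosses at most 2(b−1)+b = 3b−2 edges. A spoke can cross a link edge only if its tap is inside that edge, which happens at most b ≤ 3b−2 times.

  Two spokes never cross. Let the *zone* of w be the interval formed by Block(w) and the two adjacent lower halves; the zone of τ is the whole formula. All spokes at C_w lie in the zone of w, and the zones are nested or disjoint as the subtrees are. No spoke at C_v has an end in the zone of a child of v. This excludes crossings between spokes of different vertices, and spokes of the same vertex share an end. ∎

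For b = 1, this formula is 1-interlaced.

**Lemma 11.** *The thick tree is tested by a 216pb-interlaced formula of size at most 28pb·n·D⁵.*

**Proof.** For t ∈ T, consider the bits of the labels of the vertices over t and over its children. There are at most m = 3pb of them. Replace t by a path of *slices*, one for each view at a vertex over t. This gives a tree of slices in which each slice has at most two children. Each slice has its own copy of these bits, and it contains:

- the clause saying that a_ω is true or that its copy differs from its view ω;
- the clauses (−z,z′) and (z,−z′) for each bit with a copy z in this slice and a copy z′ in a child slice.

The slices holding a given bit are connected, so all its copies are forced to be equal. Hence the formula tests the thick tree. Since indegrees are at most 4, there are at most nD⁵ slices. Each has size at most 9m+1.

A copy occurs at most four times with each sign, and the a_ω occur only positively. So at most 36m edges have an end in a given slice. Every edge stays within a slice or joins a slice to its child.

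List the slices in preorder. The tree of slices then has no crossing, so two crossing edges must meet a common slice. Each edge therefore crosses at most 72m others. ∎

We can now conclude.

**Proof of Theorem 1.** Note that ψ ≥ ℓ/log(1+ℓ), which tends to infinity with N.

- **Upper bound.** A q-interlaced formula of size at most N has L(F) ≤ N^O(ψ) by Lemma 4. Apply Lemma 5(i).

- **Lower bound.** By Lemma 5(ii), it is enough to find a q-interlaced F of size at most N with log L(F) = Ω(ψℓ). There are three ranges.

  *Case q ≤ ℓ.* Take the formula of Lemma 10 with

  $$b=\lceil q/40\rceil,\qquad r=\lfloor \ell/(3b)\rfloor-1,\qquad h=\lfloor \ell/(3\log r)\rfloor .$$

  We have 3b−2 ≤ q. For ℓ ≥ 40 we also have b ≤ ℓ/20, whence r ≥ 5 and b(r−2) ≥ ℓ/3 − 4b ≥ ℓ/8. The size is at most 34bN^(2/3) ≤ N. Moreover r ≤ ℓ and r ≤ 14λ ≤ (1+λ)⁴, so h ≥ ℓ/(6 log r) ≥ ψ/24. Lemmas 7 and 8 give log L(F) ≥ ψℓ/192 − 2.

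  *Case ℓ < q < 54ℓ.* Use the formula built for ⌊ℓ⌋. For both values of q, we have ψ = Θ(ℓ).

  *Case 54ℓ ≤ q ≤ N^(1/50).* Take the formula of Lemma 11 with

  $$b=\lfloor \ell/8\rfloor,\qquad h=\lfloor \ell/50\rfloor,\qquad p=\lfloor q/(216b)\rfloor\ge 2 .$$

  Here n ≤ 2N^(3/50). For large N we therefore have n² ≤ N^(1/8)/2 ≤ D, and the size is at most qnD⁵ ≤ N. Lemmas 7 and 9 give log L(F) ≥ b(p−1)h/2 − 1 = Ω(qℓ) = Ω(ψℓ). ∎

## 7. Conclusion.

SAT remains in **P** with O(log N) crossings per edge, but polynomial non-interlaced simulation already fails with one. A polynomial transformation of the kind proposed in [1] therefore cannot be an encoding with auxiliary variables, nor any other simulation.

The theorem says nothing about transformations that preserve satisfiability alone: a polynomial time one exists if and only if **P** = **NP**. Our upper bound concerns simulations, not the stricter notion of encoding. We have not determined the best constants α and β, nor the order of log Sim(N,q) for q > N^(1/50).

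[1] S. Burckel, Non-Interlaced SAT is in P, arXiv (March 2018).

[2] R. Ganian, S. Szeider, New width parameters for model counting, SAT 2017, LNCS 10491, pp. 38-52.

[3] O. Firman, G. Gutowski, M. Kryven, Y. Okada, A. Wolff, Bounding the treewidth of outer k-planar graphs via triangulations, arXiv:2408.04264 (2024).

[4] X. Ren, H.L. Bodlaender, The parameterized complexity of problems on outer k-planar graphs, arXiv:2607.26936 (2026).

[5] S. Mengel, R. Wallon, Graph width measures for CNF-encodings with auxiliary variables, arXiv:1905.05290 (2019).

[6] C. Bessiere, G. Katsirelos, N. Narodytska, T. Walsh, Circuit complexity and decompositions of global constraints, IJCAI (2009).

[7] M. Karchmer, A. Wigderson, Monotone circuits for connectivity require super-logarithmic depth, SIAM J. Discrete Math., 3 (1990).

[8] A.A. Razborov, Applications of matrix methods to the theory of lower bounds in computational complexity, Combinatorica, 10 (1990).

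[9] S.F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals, Lifting with simple gadgets and applications to circuit and proof complexity, arXiv:2001.02144 (2020).

[10] M. Karchmer, R. Raz, A. Wigderson, Super-logarithmic depth lower bounds via the direct sum in communication complexity, Comput. Complexity, 5 (1995).

[11] J. Edmonds, R. Impagliazzo, S. Rudich, J. Sgall, Communication complexity towards lower bounds on circuit depth, Comput. Complexity, 10 (2001).

[12] J. Håstad, A. Wigderson, Composition of the universal relation, in Advances in Computational Complexity Theory, DIMACS Series 13 (1993).

[13] B.M.P. Jansen, J. Nederlof, Computing the chromatic number using graph decompositions via matrix rank, Theoret. Comput. Sci., 795 (2019).

[14] S. Cook, P. McKenzie, D. Wehr, M. Braverman, R. Santhanam, Pebbles and branching programs for tree evaluation, arXiv:1005.2642 (2010).

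[15] S.A. Cook, An observation on time-storage trade off, J. Comput. System Sci., 9 (1974).
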